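# Boosting Variational Inference With Posterior-Free Weights: Entropy Rates Without Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting Variational Inference builds a mixture approximation of a posterior one component at a time. Its guarantee for adaptive step-sizes gives error $O(1/t)$ after $t$ greedy steps. That guarantee requires bounded curvature of the KL-divergence and increasingly accurate Monte-Carlo estimates of integrals of the log-posterior. We give a weighting rule that needs neither: it never evaluates the posterior outside the greedy step. Its number of greedy steps is controlled by the Hellinger metric entropy of the mixture class. Entropy of order $r^{-\alpha}$ gives error $t^{-2/\alpha}$ up to logarithms, whether or not the posterior is itself a mixture. For Laplace components in any fixed dimension, the error is $t^{-4}$ up to logarithms, even when the curvature is infinite. No mixture of $t$ such components can improve this exponent in the worst case.

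## 1 Introduction

Bayesian inference requires a usable description of a posterior density $p$ that is known only up to normalization. Variational Inference (VI) searches a tractable family $\mathcal Q$ for a minimizer of

$$F(q)=D(q\|p)=\int q\ln\frac qp .$$

A small family is easy to search but may contain no good approximation. Boosting VI enlarges it gradually by forming mixtures of greedily selected members [Guo et al., 2016; Miller et al., 2017; Locatello et al., 2018a,b]. Each selection costs about as much as a run of ordinary VI, so the number of selections is the main resource.

Let $h(q)$ be the excess of $F(q)$ over its infimum among mixtures. Dresdner et al. [2021] choose the mixture weights by approximate backtracking. Their main theorem states that

$$h(q_t)\le \frac{4(1-\delta)}{t\delta(t\delta+1)}E_0+\frac{2\overline C_t}{\delta(t\delta+1)}+\frac{2\varepsilon_0}{t}. \tag{1}$$

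Here $\delta$ is the quality of the greedy step, $E_0$ is an initial error, and $\overline C_t$ averages local curvature estimates. Integrals of the log-posterior must be estimated to accuracy $\varepsilon_0/t^2$.

This bound leaves three problems. First, $\overline C_t$ is controlled in advance only by the global curvature, which is infinite for common families. Second, the number of posterior evaluations needed for the weights is left open. Third, the order $1/t$ does not improve when the components are regular.

In this work we address all three. Each answer of the greedy step implies an inequality about the posterior. We show that these inequalities alone suffice to set the weights, provided the residuals passed to the greedy step are chosen well.

Our **main contributions** are:

1. A boosting algorithm whose weights and stopping rule use no evaluations of the posterior.
2. A convergence theorem in terms of Hellinger entropy. It replaces bounded curvature by a weaker tail condition, which every family with an integrable envelope satisfies.
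3. Lower bounds showing that, for parametric families, the number of greedy steps is nearly the number of components that any method needs in the worst case.

## 2 Related work

| | objective | needs bounded curvature | weights evaluate $p$ | rate |
|---|---|---|---|---|
| Locatello et al. [2018a,b], predefined steps | KL | yes | no | $1/t$ |
| Campbell and Li [2019] | squared Hellinger | no | yes | $1/t$ |
| Dresdner et al. [2021] | KL | yes | yes | $1/t$ |
| **This work** | KL | no | no | $\tilde O(t^{-2/\alpha})$ |

*Table 1: Guarantees for Boosting VI. The last row assumes entropy of order $r^{-\alpha}$. Laplace mixtures have $\alpha=1/2$.*

Locatello et al. [2018a] analyze boosting as a Frank-Wolfe method. They also obtain linear rates under strong convexity together with an interior optimum or positive pyramidal width, which they ensure by discretizing the family. Huix et al. [2024] show that $t$-component approximations with error $O(\ln t/t)$ exist for targets that are fixed-variance Gaussian mixtures satisfying a second-moment condition.

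For smooth objectives, geometric conditions on the feasible set give Frank-Wolfe rates beyond $1/t$ [Pokutta, 2026]. Closest in form to our theorem is that of Li and Siegel [2024], who bound the error of the orthogonal greedy algorithm by entropy numbers. Their result concerns signed combinations in a fixed Hilbert norm, with coefficients computed from the target. We need nonnegative weights, have no fixed norm, and do not evaluate the target. Lemma 6 adapts their volume comparison.

Our construction borrows several other ideas.

- The error certificate follows the regret view of Frank-Wolfe [Abernethy and Wang, 2017] and the accuracy certificates of Nemirovski et al. [2010].
- Measuring progress by a log-determinant comes from cutting-plane methods [Tarasov et al., 1988; Vaidya, 1996]. Jézéquel et al. [2022] use such a term for logarithmic loss.
- Our auxiliary weights are regularized Lewis weights, which Lee and Sidford [2019] use in interior-point methods.
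- Lemma 2 extends the contraction argument of Cohen and Peng [2015] to a system that determines the norm as well as the weights.

## 3 Boosting Variational Inference

Let $\operatorname{conv}(\mathcal Q)$ be the set of finite mixtures. We assume $F(s)<\infty$ for every $s\in\mathcal Q$ and put

$$F^*=\inf_{q\in\operatorname{conv}(\mathcal Q)}F(q),\qquad h(q)=F(q)-F^*,\qquad \langle a,b\rangle=\int ab .$$

The infimum need not be zero or attained.

**Selecting the next component:** We use the standard approximate linear minimization oracle [Locatello et al., 2018a]. Given a density $u$ and the current mixture $q$, the call $\mathrm{Greedy}(u,q)$ fits the residual $p/u$. It returns $s\in\mathcal Q$ with

$$\langle s-q,\ln(u/p)\rangle\le\delta\inf_{s'\in\mathcal Q}\langle s'-q,\ln(u/p)\rangle, \tag{2}$$

where $\delta\in(0,1]$. The methods behind (1) take $u=q$. We will use other explicit densities $u$.

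Every mixture $q'$ satisfies $\langle q',\ln(u/p)\rangle=F(q')-D(q'\|u)\le F(q')$. Hence (2) implies

$$F(s)\le \bar F+D(s\|u),\qquad \bar F=F^*+(1-\delta)h(q). \tag{3}$$

This is the only property of the greedy step that we use.

**Curvature:** The estimates in (1) are controlled by

$$C_{\mathcal Q}=\sup\frac{2}{\gamma^2}D\big(q+\gamma(s-q)\,\|\,q\big),$$

where $s\in\mathcal Q$, $q\in\operatorname{conv}(\mathcal Q)$ and $\gamma\in(0,1]$. Letting $\gamma\to0$ and applying Fatou's lemma gives $\int s^2/q\le1+C_{\mathcal Q}$. Thus $C_{\mathcal Q}=\infty$ as soon as $\mathcal Q$ contains two Laplace scales, or two Gaussian variances, with ratio at least two.

## 4 Posterior-Free Boosting Weights

**Notation:** For nonnegative functions, let $d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. Let $\mathcal H(r)$ be the logarithm of the least number of $d_H$-balls of radius $r$ that cover $\operatorname{conv}(\mathcal Q\cup\{0\})$. The notation $\tilde O$ hides powers of logarithms.

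**Assumption:** We are given a density $g$ and a nonincreasing function $A:(0,\infty)\to[0,\infty)$ such that

$$\int s\,\big(\ln(s/g)-A(\eta)\big)_+\le\eta\qquad\text{for all }s\in\mathcal Q,\ \eta>0. \tag{4}$$

This condition does not involve $p$. It holds with $A=\ln b$ if $s\le bg$ for all $s$. If $C_{\mathcal Q}<\infty$, it holds for any mixture $g$ with $A(\eta)=\ln(1+(1+C_{\mathcal Q})/\eta)$, because $(\ln x-A)_+\le xe^{-A}$. We work on $\{g>0\}$ and define

$$\Lambda(E)=4A(E/64)+4\ln(3+32/E).$$

The algorithm runs in rounds. Within a round, the second argument of Greedy is fixed, and so is the unknown level $\bar F$. We call $E$ a *certificate* for a mixture $\bar q$ if $F(\bar q)\le\bar F+E$.

Suppose that queries $u_1,\dots,u_k$ have returned $s_1,\dots,s_k$. For weights $w_i>0$, put

$$M=1+\sum_iw_i,\qquad q_w=\frac1M\Big(\bar q+\sum_iw_is_i\Big),$$

$$E_w=\frac1M\Big(E+\langle\bar q,\ln(q_w/\bar q)\rangle+\sum_iw_i\langle s_i,\ln(q_w/u_i)\rangle\Big). \tag{5}$$

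The number $E_w$ does not involve $p$, yet it is a certificate for $q_w$ (Lemma 1). Each round repeatedly halves its certificate.

> **Algorithm 1: Boosting with certificates**
>
> Input: a mixture $q_0$ and tolerances $\epsilon_j>0$. For rounds $j=0,1,\dots$:
>
> 1. Set $\bar q=\mathrm{Greedy}(g,q_j)$ and $E=D(\bar q\|g)$.
> 2. While $E>\epsilon_j$, replace $(\bar q,E)$ by the output of Algorithm 2.
> 3. Set $q_{j+1}=\bar q$.

### 4.1 Correcting the weights

Algorithm 2 uses positive parameters $\theta,\mu,\lambda$, which it sets itself. Write

$$m_0=\bar q+\theta g,\qquad m=m_0+\sum_iw_is_i,\qquad \mathbf s=(s_1,\dots,s_k)^\top .$$

For $v\in(0,\infty)^k$ and a function $\rho$ with $\ln(\rho/m)$ bounded, define

$$V=\operatorname{diag}(v),\quad G=\int\frac{\mathbf s\mathbf s^\top}{\rho},\quad B=(V^{-1}+G)^{-1},\quad L=\ln\det(I+VG),$$

$$\sigma_i=(BG)_{ii},\qquad \ell=\frac{\mathbf s^\top B\mathbf s}{\rho},\qquad S=\sum_i\sigma_i=\int\ell .$$

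The matrix $G$ is always finite, since $s_i\le m/w_i$. The numbers $\sigma_i$ are leverage scores of the components, and $\ell$ is the corresponding leverage density on the sample space.

To each $w$ we attach the unique solution $(v,\rho)$ of

$$w_i^2=\lambda v_i\sigma_i\quad(i\le k),\qquad \rho=m+\mu\ell . \tag{6}$$

Existence and uniqueness are proved in Lemma 2. Thus $\rho$ adds mass to the mixture in places where the components can be told apart. For $k=0$ we have $\rho=m_0$ and $S=L=0$. The imbalance of weight $i$ is

$$R_i=w_i\Big(\Big\langle s_i,\ln\frac{\rho}{Mu_i}\Big\rangle-4\theta\Big)-2\mu\sigma_i .$$

**Inserting a component:** Given a new component $s_{k+1}$, use a superscript $+$ for the quantities attached to the weights $(w,\gamma)$. Take $\gamma=1$ if this gives $\sigma^+_{k+1}\le1/100$. Otherwise choose $\gamma\in(0,1)$ with $\sigma^+_{k+1}=1/100$. Then set

$$w_{k+1}=\gamma,\qquad w_i\leftarrow w_i-\frac{\gamma\,(B^+G^+)_{i,k+1}}{1-\sigma^+_{k+1}}\quad(i\le k). \tag{7}$$

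The correction cancels the part of the new component that the old ones already explain. Lemma 5 shows that $\gamma$ exists and that all weights stay positive.

> **Algorithm 2: Halve the certificate**
>
> Input: $(\bar q,E)$. Set $\theta=E/16$, $\Lambda=\Lambda(E)$ and $n=1$.
>
> 1. Set $k=0$, $\mu=\theta/n$, $\lambda=\mu/\Lambda^2$ and $\eta=\mu/(56(1+\theta))$.
> 2. Solve (6). If $E_w\le E/2$, return $(q_w,E_w)$.
> 3. If $2S+L>n$, double $n$ and go to line 1.
> 4. If $\sum_i|R_i|>\mu/4$, multiply each $w_i$ by $1-\eta\operatorname{sign}R_i$ and go to line 2.
> 5. Set $u_{k+1}=\rho/\int\rho$ and $s_{k+1}=\mathrm{Greedy}(u_{k+1},q_j)$. Apply (7), increase $k$ by one and go to line 2.

**Implementation:** The function $\rho$ is determined by the $k\times k$ matrix $B$ through

$$\rho=\tfrac12\Big(m+\sqrt{m^2+4\mu\,\mathbf s^\top B\mathbf s}\Big).$$

It can therefore be evaluated pointwise inside the greedy step. A fixed-point iteration solves (6) and halves its error at each pass.

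## 5 Convergence Analysis

Let $c=10^{-8}$, and define

$$r(E)=\frac{c\sqrt E}{\Lambda(E)},\qquad N(\epsilon)=1+\sum_{i\ge0:\ 2^i\epsilon<1+A(1)}\Big(1+\mathcal H\big(r(2^i\epsilon)\big)\Big).$$

The sum has logarithmically many terms, and its first term is the largest.

**Theorem 1.** *Assume (3) and (4). There is an absolute constant $C$ such that, whenever $N(\epsilon_j)<\infty$, round $j$ of Algorithm 1 terminates after at most $CN(\epsilon_j)$ greedy steps. Its output has at most that many components and satisfies*

$$h(q_{j+1})\le(1-\delta)\,h(q_j)+\epsilon_j . \tag{8}$$

*The posterior is accessed only through the greedy steps. In particular:*

*(a) With $\epsilon_j=\delta\epsilon/2$, the error is at most $\epsilon$ after at most*

$$C\,\big\lceil\delta^{-1}\ln(2+2h(q_0)/\epsilon)\big\rceil\,N(\delta\epsilon/2)$$

*greedy steps.*

*(b) Take $\epsilon_j=e^{-\sqrt j}$, which requires no knowledge of $\delta$ or $\mathcal H$. Suppose $A(\eta)=\tilde O(1)$ as $\eta\to0$. Let $\hat q_t$ be the latest output after $t$ greedy steps. If $\mathcal H(r)=\tilde O(r^{-\alpha})$ with $\alpha>0$, then*

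$$h(\hat q_t)=\tilde O(t^{-2/\alpha}).$$

*If $\mathcal H(r)=\tilde O(1)$, then $h(\hat q_t)=O(\exp(-t^{a}))$ for some $a>0$.*

The proof is in Appendix A. The next result shows that entropy also limits every other method.

**Theorem 2.** *Suppose that $\mathcal Q$ can be covered by $(b/r)^\kappa$ Hellinger balls of radius $r$, where $0<r\le1$. If every target $p\in\operatorname{conv}(\mathcal Q)$ admits a $k$-component mixture $q$ with $D(q\|p)\le r^2$, then*

$$\mathcal H(3r)\le k\big(\kappa\ln(b/r)+\ln(1+k/r^2)\big).$$

### 5.1 Discussion

The two theorems can be combined for a parametric family with $A=\tilde O(1)$. Suppose that $k$ components, chosen by any means, approximate every target in the hull to accuracy $r(\delta\epsilon/2)^2/9$. This accuracy is $\delta\epsilon$ up to constants and logarithms. Then Algorithm 1 reaches excess error $\epsilon$ in $\tilde O(k/\delta)$ greedy steps, including for targets outside the hull.

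When $C_{\mathcal Q}<\infty$, the curvature enters our bound only through the logarithm in $\Lambda$. If the entropy is large, we can also retain the classical rate. Alongside round $j$, start from $x_0=q_j$ and run

$$x_{i+1}=(1-\gamma_i)x_i+\gamma_i\,\mathrm{Greedy}(x_i,q_j),\qquad \gamma_i=\frac2{i+2}.$$

By (3), the numbers defined by $e_0=0$ and $e_{i+1}=(1-\gamma_i)e_i+D(x_{i+1}\|x_i)$ are certificates for $x_i$ when $i\ge1$. The last term is at most $\gamma_i^2C_{\mathcal Q}/2$, so induction gives $e_i\le2C_{\mathcal Q}/(i+2)$. Alternate between the two procedures and stop when either certifies $\epsilon_j$. This gives (8) in

$$O\big(\min\{N(\epsilon_j),\,1+C_{\mathcal Q}/\epsilon_j\}\big)$$

greedy steps. Now take $b\ge h(q_0)$ and $\epsilon_j=\frac\delta2(1-\frac\delta2)^jb$, so that $h(q_j)\le(1-\frac\delta2)^jb$. Accuracy $\epsilon<b/2$ then costs $O(C_{\mathcal Q}/(\delta^2\epsilon)+\delta^{-1}\ln(b/\epsilon))$ steps. The leading term is the worst-case order of (1).

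**Limitations:** As in (1), the quality of the greedy step is assumed. We assume it for the residuals $p/u$ that we generate, whose denominators need not be mixtures. Integrals involving only $g$, the components and $\rho$ are treated as exact. They require no data or likelihood evaluations, but we do not analyze their numerical cost. The absolute constants are large, and we report no experiments.

## 6 Rates for specific families

We use the schedule of Theorem 1(b). Constants may depend on the family, on $\delta$ and on $h(q_0)$. Proofs are in Appendix B.

### 6.1 Laplace components

Dresdner et al. [2021] use Laplace components for Bayesian logistic regression. Consider

$$s(z)=\prod_{i=1}^d\frac{\beta_i}2e^{-\beta_i|z_i-x_i|},\qquad x\in[-R,R]^d,\quad\beta\in[\beta_-,\beta_+]^d,$$

with $R>0$ and $0<\beta_-\le\beta_+<\infty$.

**Corollary 3.** *For this family, $h(\hat q_t)=\tilde O(t^{-4})$ for every posterior with $F$ finite on $\mathcal Q$. There is such a posterior for which every $t$-component mixture has $h(q)=\Omega(t^{-4})$.*

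The exponent does not depend on $d$, although the power of the logarithm does. Bounding (1) by the global curvature gives $O(1/t)$ if $\beta_+<2\beta_-$, and gives no rate otherwise.

### 6.2 Other parametric families

**Corollary 4.** *(a) Suppose $1/b\le s/g\le b$ for all $s\in\mathcal Q$, and $\mathcal Q$ has Hellinger covering numbers $O(r^{-\kappa})$ with $\kappa>0$. Then $h(\hat q_t)=\tilde O(t^{-1-2/\kappa})$.*

*(b) For univariate Gaussians whose means and variances range over a compact subset of $\mathbb R\times(0,\infty)$, we have $h(\hat q_t)=O(\exp(-t^a))$ for some $a>0$.*

## 7 Conclusion

The answers of the greedy step contain enough information to weight the components and to certify progress. Using them as in Algorithm 2 removes both the curvature bound and the Monte-Carlo estimates of the log-posterior from the weight update. The resulting rate is set by the entropy of the mixture class and is nearly optimal for parametric families. It remains to determine the numerical cost of the weight computation.

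## A Proofs

### A.1 Definitions

1. $\|f\|_\rho^2=\int f^2/\rho$.
2. $K=G-GBG=V^{-1}BG$, so that $\sigma_i=v_iK_{ii}$.
3. An *attempt* is the part of a run of Algorithm 2 with a fixed value of $n$.
4. A state is *active* if it passes lines 2 and 3, that is, if $E_w>E/2$ and $2S+L\le n$.
5. The potential of a state, evaluated at the solution of (6), is

$$\Phi=\langle m_0,\ln(\rho/m_0)\rangle+\sum_iw_i\big(\langle s_i,\ln(\rho/u_i)\rangle-4\theta\big)-M\ln M-\mu(2S+L).$$

Each attempt starts with $\Phi=0$.

Every $\rho$ and $u_i$ is integrable and at least a positive multiple of $g$. By (4), $s\ln(s/\rho)$ and $s\ln(s/u_i)$ are therefore integrable for every mixture $s$. This justifies splitting the logarithms below.

### A.2 Known facts

**Hellinger distance.** We have $d_H^2(f,f')\le\|f-f'\|_1$ and $d_H^2(\sum f_i,\sum f_i')\le\sum d_H^2(f_i,f_i')$. For densities, $d_H^2(f,f')\le D(f\|f')$. If $0\le f,f'\le\rho$, then $\|f-f'\|_\rho\le2d_H(f,f')$.

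**Ridge regression.** Completing the square gives

$$x^\top Kx=\min_\beta\big\{(x-\beta)^\top G(x-\beta)+\beta^\top V^{-1}\beta\big\}, \tag{9}$$

with minimizer $\beta=BGx$. Hence $K\succeq0$ and $0<K_{ii}\le G_{ii}$.

**Determinants.** The principal minor expansion and the continuous Cauchy-Binet formula give

$$e^L=\sum_{J\subseteq\{1,\dots,k\}}\det G_J\prod_{i\in J}v_i,\qquad \det G_J=\frac1{|J|!}\int\frac{\big(\det[s_i(z_l)]_{i\in J,\,l\le|J|}\big)^2}{\prod_l\rho(z_l)}\,dz. \tag{10}$$

**Balls.** The volume $\omega_j$ of the Euclidean unit ball in $\mathbb R^j$ satisfies $\omega_j^2\le(2\pi)^j/j!$.

### A.3 The certificate and the fixed point

**Lemma 1.** *If $E$ is a certificate for $\bar q$, then $E_w$ is a certificate for $q_w$. An active state with $\Phi\le0$ has $M<4$ and $\Phi>-16n\mu$.*

*Proof.* Splitting $\ln(q_w/p)$ gives

$$MF(q_w)=F(\bar q)+\langle\bar q,\ln(q_w/\bar q)\rangle+\sum_iw_i\big(F(s_i)-D(s_i\|u_i)+\langle s_i,\ln(q_w/u_i)\rangle\big).$$

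By (3), this is at most $M(\bar F+E_w)$.

For the second claim, $\rho\ge m_0\ge\bar q$ implies

$$\langle\bar q,\ln(\rho/\bar q)\rangle\le\langle m_0,\ln(\rho/m_0)\rangle+\theta .$$

Substituting $q_w\le\rho/M$ into (5) therefore gives

$$ME_w\le E+\theta+\Phi+4\theta(M-1)+\mu(2S+L)\le E+\Phi+ME/4 .$$

Since $E_w>E/2$, we obtain $E+\Phi>ME/4$. Both bounds follow, as $E=16n\mu$. ∎

**Lemma 2.** *System (6) has a unique solution. If each weight changes by a factor in $[e^{-a},e^a]$, then each $v_i$, each $\sigma_i$ and each value of $\rho$ changes by a factor in $[e^{-2a},e^{2a}]$.*

*Proof.* Give the pairs $(v,\rho)$ the complete metric

$$\max\{\|\ln(v/v')\|_\infty,\ \|\ln(\rho/\rho')\|_\infty\}.$$

For a fixed list of components, this space is the same for all positive $w$. Solutions of (6) are the fixed points of

$$T_w(v,\rho)=\Big(\big(w_i/\sqrt{\lambda K_{ii}}\big)_i,\ \tfrac12\big(m+\sqrt{m^2+4\mu\,\mathbf s^\top B\mathbf s}\big)\Big).$$

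This map preserves the space, because $\mathbf s^\top B\mathbf s\le m^2\sum_iv_i/w_i^2$.

For two pairs at distance $x$, the matrices $G$ and $V^{-1}$ differ by factors of at most $e^x$ in the positive semidefinite order. The same holds for $B$ and, by (9), for $K$. The images are thus at distance at most $x/2$, and Banach's theorem gives a unique fixed point.

Changing the weights as stated moves each image by at most $a$. The distance $x$ between the two fixed points then satisfies $x\le x/2+a$. Finally, $\sigma_i=w_i\sqrt{K_{ii}/\lambda}$ changes by a factor of at most $e^{a+x/2}\le e^{2a}$. ∎

### A.4 Decrease of the potential

**Lemma 3.** *Let $v'>0$, and let $\rho'=\rho e^y$ be integrable with $y$ bounded below. For a fixed list of components,*

$$L(v',\rho')\ge L(v,\rho)+\sum_i\sigma_i\ln(v_i'/v_i)-\langle\ell,y\rangle .$$

*Proof.* By (10) and Hölder's inequality, $\tau\mapsto L(v^{1-\tau}(v')^\tau,\rho e^{\tau y})$ is convex on $[0,1]$. Its right derivative at zero is $\sum_i\sigma_i\ln(v_i'/v_i)-\langle\ell,y\rangle$. Differentiation under the integral is valid because $s_is_j/\rho=O(\rho)$, $y$ is bounded below, and $\rho y\le\rho'$. ∎

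The next lemma covers both kinds of update. Let $w_i'=w_i(1+\xi_i)$ for $i\le k$. A component $s=s_{k+1}$ may be added with weight $\gamma$ and query $u_{k+1}=\rho/\int\rho$. If none is added, read $\gamma=\sigma'_{k+1}=0$. Primes denote the new state, and we put

$$f=m'-m,\qquad y=\ln(\rho'/\rho).$$

**Lemma 4.** *If the old state is active and all $|\xi_i|\le1/10$, then*

$$\Phi'-\Phi\le\sum_{i\le k}\xi_iR_i-2\gamma\theta-\mu\sigma'_{k+1}+2\mu\sum_{i\le k}\sigma_i'\xi_i^2+\int\big[fy-\rho(e^y-1-y)\big]. \tag{11}$$

*Proof.* We have $\rho'\ge0.9m$, so $y$ is bounded below. By (10), deleting the new component can only decrease $L'$. By (6), $v_i'/v_i=(1+\xi_i)^2\sigma_i/\sigma_i'$. Lemma 3 then gives

$$S'+L'-S-L\ge\sigma'_{k+1}-\langle\ell,y\rangle+\sum_{i\le k}\Big[\sigma_i'-\sigma_i+\sigma_i\ln\frac{\sigma_i}{\sigma_i'}+2\sigma_i\ln(1+\xi_i)\Big].$$

Apply $\sigma\ln(\sigma/\sigma')-\sigma\ge\sigma x-\sigma'e^x$ with $x=2\xi_i-2\ln(1+\xi_i)$. Here $0\le x\le\xi_i^2/0.9$, so $e^x-1\le2\xi_i^2$. Hence

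$$S'+L'-S-L\ge\sigma'_{k+1}-\langle\ell,y\rangle+2\sum_{i\le k}(\sigma_i\xi_i-\sigma_i'\xi_i^2). \tag{12}$$

The first two terms of $\Phi$ change by exactly

$$\langle m',y\rangle+\sum_{i\le k}\xi_iw_i\big(\langle s_i,\ln(\rho/u_i)\rangle-4\theta\big)+\gamma\Big(\ln\int\rho-4\theta\Big).$$

For the remaining terms, convexity and the identity $\mu S=\int(\rho-m)$ give

$$M\ln M-M'\ln M'\le-(1+\ln M)\int f,\qquad \mu(S-S')=\int f-\int\rho(e^y-1).$$

Add these three expressions to $-\mu$ times (12). Use $m'+\mu\ell=\rho+f$ and $\int f=\gamma+\sum_i\xi_iw_i$. The result is (11) with $\gamma(\ln(\int\rho/M)-4\theta)$ in place of $-2\gamma\theta$. Finally, $\int\rho=M+\theta+\mu S\le M+2\theta$, so this logarithm is at most $2\theta$. ∎

**Lemma 5.** *Consider an active state with $M<4$. Line 4 decreases $\Phi$ by at least $\eta\mu/8$. Line 5 is well defined and decreases $\Phi$ by at least $\mu/200$. In both cases $|\xi_i|\le1/10$.*

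*Proof.* **Line 4.** Here $|\xi_i|\le\eta\le1/56$ and $\sum_i\xi_iR_i\le-\eta\mu/4$. Lemma 2 gives $|y|\le2.2\eta$ and $S'\le2S\le n$. Also $\int|f|\le3\eta$. By (11),

$$\Phi'-\Phi\le-\eta\mu/4+7(1+\theta)\eta^2=-\eta\mu/8 .$$

**Line 5: existence of the step.** By Lemma 2, $\sigma^+_{k+1}$ is continuous in $\gamma>0$. Since $\rho^+\ge\gamma s$, we have $K^+_{k+1,k+1}\le1/\gamma$, and so $\sigma^+_{k+1}\le\sqrt{\gamma/\lambda}$. The required $\gamma$ exists by the intermediate value theorem. Write $\sigma=\sigma^+_{k+1}\le1/100$.

**Line 5: size of the correction.** Let $\beta$ be the last column of $B^+G^+=V^+K^+$, so that $\beta_{k+1}=\sigma$. Positive semidefiniteness of $K^+$ and (6) give

$$\gamma|\beta_i|\le\gamma v_i^+\sqrt{K^+_{ii}K^+_{k+1,k+1}}=\sigma w_i .$$

Thus $|\xi_i|\le\sigma/(1-\sigma)\le1/99$. Apply (9) to the last unit vector and subtract $\beta_{k+1}^2/v_{k+1}^+=\sigma K^+_{k+1,k+1}$. This gives

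$$\Big\|(1-\sigma)s-\sum_{i\le k}\beta_is_i\Big\|_{\rho^+}^2+\sum_{i\le k}\frac{\beta_i^2}{v_i^+}=(1-\sigma)K^+_{k+1,k+1}.$$

Multiplying by $\gamma^2/(\lambda(1-\sigma)^2)$ yields

$$\frac{\|f\|_{\rho^+}^2}\lambda+\sum_{i\le k}\sigma_i^+\xi_i^2=\frac{\sigma^2}{1-\sigma}.$$

By Lemma 2, passing from $(w,\gamma)$ to the corrected weights changes $\rho^+$ and the leverage scores by factors of at most $(99/98)^2<1.03$. Therefore

$$\sigma'_{k+1}\ge0.97\sigma,\qquad \frac{\|f\|_{\rho'}^2}\lambda+\sum_{i\le k}\sigma_i'\xi_i^2\le1.05\sigma^2. \tag{13}$$

**Line 5: the integral over $\{y\le\Lambda\}$.** Note that $\Lambda>4$. The function

$$\frac{1-(1+y)e^{-y}}{y^2}=\int_0^1\tau e^{-\tau y}\,d\tau$$

is decreasing, and its value at $\Lambda$ is at least $1/(2\Lambda^2)$. On this set, the integrand of (11) is thus at most

$$fy-\frac{\rho'y^2}{2\Lambda^2}\le\frac{\Lambda^2f^2}{2\rho'}.$$

Its integral is at most $\mu\|f\|_{\rho'}^2/(2\lambda)$.

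**Line 5: the integral over $\{y>\Lambda\}$.** We have $f\le\gamma s+\rho$ and $\rho\ge\gamma\theta g$. On this set, $e^y-1-2y\ge e^y/2\ge ye^{y/2}/2$. The integrand is therefore at most

$$\gamma y\big(s-\tfrac12\theta ge^{y/2}\big).$$

Put $A=A(\theta/4)$. Wherever the last expression is positive,

$$y<2\ln(s/g)+2\ln(2/\theta)\le2\big(\ln(s/g)-A\big)+\Lambda/2 .$$

Since $y>\Lambda$, this forces $y<4(\ln(s/g)-A)$. By (4), the integral over this set is at most $\gamma\theta$.

**Line 5: conclusion.** At line 5 we have $\sum_i|R_i|\le\mu/4$. Substituting the bounds above into (11) gives

$$\Phi'-\Phi\le0.26\mu\sigma-\gamma\theta-0.97\mu\sigma+2.1\mu\sigma^2\le-\gamma\theta-\mu\sigma/2 .$$

Either $\sigma=1/100$, or $\gamma=1$ and then $\gamma\theta\ge\mu$. The claim follows in both cases. ∎

### A.5 The entropy bound

**Lemma 6.** *If $\sum_iw_i\le5$, then for all $a,r>0$,*

$$S+L\le ak+2\mathcal H(r)+46\,r\sqrt{k/(a\lambda)} .$$

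*Proof.* Put $\tilde v_i=w_i^2/(a\lambda)=v_i\sigma_i/a$. Lemma 3 gives

$$L(\tilde v,\rho)\ge L+\sum_i\sigma_i\ln(\sigma_i/a)\ge L+S-ak .$$

For an index set $J$ of size $j$, consider the parallelotope

$$P_J=\Big\{\sum_{i\in J}x_iw_is_i:\ x\in[0,1]^J\Big\}.$$

Its squared $j$-dimensional volume in $\|\cdot\|_\rho$ is $\det G_J\prod_{i\in J}w_i^2$.

The set $P_J$ lies in $5\operatorname{conv}(\mathcal Q\cup\{0\})$, so $e^{\mathcal H(r)}$ Hellinger balls of radius $\sqrt5\,r$ cover it. Its elements lie between $0$ and $\rho$. Each ball therefore meets it in a set of $\|\cdot\|_\rho$-diameter at most $4\sqrt5\,r<9r$. Hence its volume is at most $e^{\mathcal H(r)}\omega_j(9r)^j$.

There are at most $k^j/j!$ index sets of size $j$. By (10),

$$e^{L(\tilde v,\rho)}\le e^{2\mathcal H(r)}\sum_{j\ge0}\frac1{(j!)^2}\Big(\frac{162\pi kr^2}{a\lambda}\Big)^j .$$

The claim follows from $\sum_jx^j/(j!)^2\le e^{2\sqrt x}$ and $2\sqrt{162\pi}<46$. ∎

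### A.6 Main results

**Proof of Theorem 1.** Consider one attempt of Algorithm 2. By induction with Lemmas 1 and 5, $\Phi$ never increases, and every active state has $M<4$ and $\Phi>-16n\mu$. The attempt therefore makes at most $3200n$ greedy steps and executes line 4 at most $1+128n/\eta$ times.

Every state after the first is one update away from an active state. Thus all states satisfy $k\le3200n$ and $\sum_iw_i\le3.3+1<5$.

Apply Lemma 6 with $a=1/25600$ and $r=r(E)$. Since $\lambda=E/(16n\Lambda^2)$,

$$ak\le n/8,\qquad 46\,r\sqrt{k/(a\lambda)}\le2\cdot10^6\,cn\le n/8 .$$

Hence $2S+L\le n/2+4\mathcal H(r(E))$. Line 3 cannot restart an attempt once $n\ge8\mathcal H(r(E))$. Summing over the doublings, Algorithm 2 returns after $O(1+\mathcal H(r(E)))$ greedy steps.

In round $j$, the initial $E$ is a certificate by (3), and $E\le1+A(1)$ by (4). Each call of Algorithm 2 preserves the certificate property and at least halves $E$. Number these calls backwards from $i=0$. Call $i$ then has input $E>2^i\epsilon_j$. Since $\mathcal H(r(E))$ is nonincreasing in $E$, the round uses at most $CN(\epsilon_j)$ greedy steps.

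The output contains only components found in this round. It satisfies $F(q_{j+1})\le\bar F+\epsilon_j$, which is (8).

For (a), iterating (8) gives $h(q_j)\le e^{-\delta j}h(q_0)+\epsilon/2$.

For (b), use $\sqrt{j-l}\ge\sqrt j-\sqrt l$ to obtain

$$h(q_j)\le(1-\delta)^jh(q_0)+e^{-\sqrt j}\sum_{l\ge1}(1-\delta)^{l-1}e^{\sqrt l}=O(\epsilon_j).$$

If $\hat q_t=q_j$, then $t\le C(j+1)N(\epsilon_j)$, where $j=\ln^2(1/\epsilon_j)$. Under the first entropy condition this gives $t=\tilde O(\epsilon_j^{-\alpha/2})$. Under the second, $t$ is at most a fixed power of $j+2$. Solving for $\epsilon_j$ proves both rates. ∎

**Proof of Theorem 2.** By hypothesis and $d_H^2\le D$, every element of $\operatorname{conv}(\mathcal Q\cup\{0\})$ is within $r$ of some $\sum_{i\le k}\alpha_is_i$ with $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$.

Round each weight down to a multiple of $r^2/k$. This moves the function by at most $r^2$ in $L^1$, and so by at most $r$ in $d_H$. Then replace each $s_i$ by the center of a covering ball. By subadditivity of $d_H^2$, this costs at most a further $r$. At most $\big((b/r)^\kappa(1+k/r^2)\big)^k$ functions arise. ∎

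## B Detailed results for specific families

For densities $q,q'$ and $x,x'\in[0,1]$, we have $d_H(xq,x'q')\le|\sqrt x-\sqrt{x'}|+d_H(q,q')$. Including zero in the hull therefore costs only a constant factor in the radius and an additive $O(\ln(1/r))$ in the entropy. It suffices to cover $\operatorname{conv}(\mathcal Q)$.

### B.1 Laplace components

**Upper bound.** Let $g$ be the centered member with all $\beta_i=\beta_-$. Then $s/g\le(\beta_+/\beta_-)^de^{dR\beta_-}$, so $A$ can be taken constant. We show that $\mathcal H(r)=\tilde O(r^{-1/2})$.

Split $\mathcal Q$ into finitely many subfamilies in which each $\beta_i$ lies in an interval $[b_i,3b_i/2]$. By subadditivity of $d_H^2$, it suffices to treat one subfamily. Its mixtures are bounded below by a constant times $\prod_ie^{-3b_i|z_i|/2}$. On these mixtures, $d_H$ is thus at most a constant times the norm of

$$L^2\Big(\prod_ie^{3b_i|z_i|/2}\,dz\Big).$$

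The components are bounded in this norm and depend on their parameters in a Lipschitz way.

First let $d=1$. Let $U_j$ consist of the functions that are affine on each of $2^j$ equal cells of $[-R,R]$ and, on each outer half-line, are linear combinations of $e^{-\beta|z|}$ for $2^j+1$ equally spaced $\beta\in[b_1,3b_1/2]$. These spaces are nested and have dimension $O(2^j)$. Linear interpolation of a component, in $z$ inside the interval and in $\beta$ outside it, has pointwise error

- $O(2^{-j})$ on the one cell containing the kink;
- $O(4^{-j})$ on the other cells;
- $O(4^{-j}z^2e^{-b_1|z|})$ outside $[-R,R]$.

Every component is therefore within $O(2^{-3j/2})$ of $U_j$.

For general $d$, take the orthogonal differences $U_j\ominus U_{j-1}$ in each coordinate, with $U_{-1}=\{0\}$. Let $P$ project onto the sum of their tensor products with $j_1+\dots+j_d\le J$. Then

$$\operatorname{rank}P=O(2^JJ^{d-1}),\qquad \|s-Ps\|^2=O\Big(\sum_{l>J}l^{d-1}8^{-l}\Big)=O(J^{d-1}8^{-J}).$$

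The projections $Pq$ of all mixtures have a $4^{-J}$-net of log-size $O(2^JJ^d)$.

For the remainders we use Maurey's sampling argument. Draw $2^J$ components independently according to the weights of $q$. The average of their remainders $s-Ps$ approximates $q-Pq$ with mean squared error $O(J^{d-1}16^{-J})$, so some draw attains this bound. Each drawn component can be rounded, within $4^{-J}$, to a parameter grid of size $2^{O(J)}$.

Combining the two parts gives a cover of radius $O(J^d4^{-J})$ and log-size $O(2^JJ^d)$. Its centers can be moved into the hull by doubling the radius. Thus $\mathcal H(r)=\tilde O(r^{-1/2})$, and Theorem 1(b) gives the rate.

**Lower bound.** Let $p$ mix the components with all $\beta_i=\beta:=\beta_-$ uniformly over $x\in[-R,R]^d$. Then $-\ln p$ grows at most linearly, so $F$ is finite on $\mathcal Q$. The mixed components have bounded ratios to $p$. An average of $k$ independent draws of them has expected $\chi^2$-divergence $O(1/k)$ from $p$, so $F^*=0$.

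On $[-R,R]$, the first marginal of $p$ is

$$p_1(z)=\frac{1-e^{-\beta R}\cosh\beta z}{2R}.$$

It satisfies $p_1''\le-b$ for some $b>0$. For a $t$-component mixture $q$, the first marginal $q_1$ is smooth and convex on each of at most $t+1$ intervals that partition $[-R,R]$.

On such an interval of length $l$, the function $f=q_1-p_1$ satisfies

$$f(z-l/3)-2f(z)+f(z+l/3)\ge bl^2/9$$

for $z$ in the middle third. Integrating over that third shows that $\int|f|\ge bl^3/54$ on the interval. Summing and applying Jensen's inequality gives

$$\|q-p\|_1\ge\|q_1-p_1\|_1\ge\frac{b(2R)^3}{54(t+1)^2}.$$

Pinsker's inequality now yields $h(q)=\Omega(t^{-4})$. This proves Corollary 3. ∎

### B.2 Other parametric families

In part (a) of Corollary 4, we may take $A=\ln b$. On $\operatorname{conv}(\mathcal Q)$, the Hellinger distance is equivalent to the $L^2(g)$ distance between the ratios $q/g$. A uniformly bounded class with $L^2(g)$ covering numbers $O(r^{-\kappa})$ has a convex hull of entropy $O(r^{-2\kappa/(\kappa+2)})$ [van der Vaart and Wellner, 1996, Theorem 2.6.9]. Apply Theorem 1(b) with $\alpha=2\kappa/(\kappa+2)$.

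In part (b), let $g$ be a Gaussian whose variance exceeds all variances in the family. Then $s/g$ is uniformly bounded, so $A$ is constant. Ghosal and van der Vaart [2001] show that normal location-scale mixtures over a compact subset of $\mathbb R\times(0,\infty)$ have Hellinger entropy bounded by a power of $\ln(1/r)$. The last assertion of Theorem 1(b) completes the proof. ∎
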